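\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{note}{\textbf{Note}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Fill}{\textsc{Fill}}
\newcommand{\Pad}{\textsc{Pad}}
\newcommand{\Hash}{\textsc{Hash}}

\title{Online Gibbs Decoding of Codes with Sparse Generating Matrices Achieves the Capacity of Positive Channels at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Random sparse generating matrices achieve capacity under a decoder that draws its estimate from the a posteriori distribution. In this paper, we construct sparse ensembles for which this estimate can be drawn efficiently by Gibbs sampling. The decoder keeps one candidate message. After each received symbol, it resamples randomly chosen single bits, given the symbols received so far. For every discrete memoryless channel with positive transition probabilities and every $\alpha>0$, our codes have length $n$ and rate at least $C-n^{-1/2+\alpha}$, each message bit affects $O(\log n)$ symbols, and the decoder has vanishing block error probability in polynomial time. A gap $\varepsilon$ to capacity therefore costs time polynomial in $1/\varepsilon$ and a block length nearly quadratic in $1/\varepsilon$. For the binary symmetric channel, and also for the binary-input Gaussian channel, the result holds with linear codes.

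The same algorithm compresses any finite memoryless source at a rate within $n^{-1/2+\alpha}$ of its rate-distortion function, for every distortion strictly between the two extreme values. The ensembles depend on the channel or source, the degree of the polynomial depends on it and on $\alpha$, and the sampler must be given the symbols in order.
\end{abstract}

\section{Introduction}\label{sec:intro}
Shannon's theorem \cite{Shannon} allows reliable communication at a rate $C-\varepsilon$ for every $\varepsilon>0$. On a Discrete Memoryless Channel (DMC) with positive dispersion, this requires a block length $n$ of order at least $\varepsilon^{-2}$ \cite{Strassen,PPV}. It is much harder to make the decoding time polynomial in $1/\varepsilon$ as well. Polar codes \cite{Arikan} do so \cite{GX,HAU}, and with large kernels their block length is nearly quadratic in $1/\varepsilon$ \cite{GRY,WD}. Their decoder follows the recursive structure of the code.

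Makhdoumi Kakhaki \emph{et al.} \cite{Source} showed that random generating matrices with an arbitrarily low constant density achieve the capacity of the Binary Symmetric Channel (BSC). Their decoder draws a message from the a posteriori distribution. Such a decoder is convenient to analyze \cite{YAG}, and its error probability is at most twice the optimal one (see \cite{MM}). The sparsity in \cite{Source} has since been improved. Mazumdar, Chandar and Wornell \cite{MCW} proved that $\Theta(\log n)$ ones per message bit are necessary and sufficient at a fixed rate below capacity. Pang, Mahdavifar and Pradhan \cite{PMP} obtained polylogarithmic weights and fast decoding, with a gap that decays as a power of $1/\log n$. These results do not say how to draw the sample that the decoder of \cite{Source} asks for.

The natural method for a sparse generating matrix is Gibbs sampling, which changes one message bit at a time. Decoding by such dynamics goes back to Sourlas \cite{Sourlas}, and it was proposed as a way of sampling the posterior in \cite{Bhatt,MMY}. Much of the evidence is negative. Annealing is observed to be trapped by metastable states on random parity-check codes \cite{FLMR}, and the Gibbs decoder of Reed--Muller codes mixes slowly in the worst case \cite{XKW}. A positive statement follows by applying the cut-width argument of Berger, Kenyon, Mossel and Peres \cite{BKMP} to the block-diagonal codes of \cite{MCW}. This gives time $n^{O(1/\varepsilon^2)}$, which is the cost of exhaustive search in each block. To our knowledge, no Markov chain decoder has been shown to approach capacity in time polynomial in $1/\varepsilon$. The situation in lossy compression is similar. The Gibbs encoder of Jalali and Weissman \cite{JW} is universal, but it is proved optimal only when the number of iterations tends to infinity before the block length does.

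In this paper, we prove that single-bit Gibbs sampling reaches the gap $n^{-1/2+\alpha}$ in polynomial time, provided that the channel outputs are added to its target distribution one by one. The result holds for specially designed sparse ensembles, over every DMC with positive transition probabilities and over Gaussian channels with a finite input constellation. The decoder makes no use of the way the code was designed. It never fixes a bit, and it treats all bits and all time steps alike. At every time, its state is close in distribution to a sample from the current posterior. The same algorithm also gives a lossy compressor for finite memoryless sources with the same gap. Our polynomials have large degree, so polar codes remain much faster. The point is that a generic local dynamics can match their convergence to capacity.

The proof has two parts. We first show that Gibbs sampling follows the posterior if, at each time, the message bits that are not yet determined have logarithmic cut-width. This extends the argument of \cite{BKMP} to a weak Poincar\'e inequality in the sense of \cite{RW}. Adding observations one by one is a standard device in Bayesian computation \cite{GB,Chopin}. The second and main part is a construction that has this property and wastes almost no capacity. From polar coding, it borrows the idea of treating one position of many independent copies at a time. Its estimates rest on the Jensen argument of \cite{Source,YAG} and on the leftover hash lemma \cite{ILL}.

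Section \ref{sec:pre} defines the codes and the decoder. Sections \ref{sec:channel} and \ref{sec:source} state the results on channel coding and on lossy compression, and Section \ref{sec:con} contains the conclusions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
Let $W(y|x)$ be a memoryless channel with a finite input alphabet $\cX$ and capacity $C>0$. The output may be continuous, in which case $W(\cdot|x)$ is a density. Information is measured in bits, $\log$ has base two, and $\|\cdot\|$ is the total variation distance.

\begin{definition}
Let $\lambda(y)=\max_{x,x'}\ln\big(W(y|x)/W(y|x')\big)$. The channel is \emph{soft} if there is an $s>0$ such that $\E\big(e^{s\lambda(Y)}\mid X=x\big)<\infty$ for every $x$.
\end{definition}

Every DMC with positive transition probabilities is soft, and so is the Gaussian channel with a finite constellation. The erasure channel is not.

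We use binary affine codes followed by a symbol map, as in \cite[Sec.~6.2]{Gallager}. Fix $r\ge1$, let $G=\mathbb{F}_2^r$, and fix a map $\phi:G\to\cX$. Let $P_\phi$ be the law of $\phi(z)$ for a uniform $z\in G$. Let $Q$ and $I_\phi$ be the output law and the mutual information of $W$ under the input law $P_\phi$.

\begin{definition}
A \emph{term} is a bit of the message $u\in\mathbb{F}_2^k$, or the sum of two such bits. A \emph{pattern} is a sequence of $n$ lists of terms $\mathcal{L}_1,\dots,\mathcal{L}_n$, called \emph{rows}. A row \emph{involves} the bits that occur in its terms. The pattern defines the ensemble of codes
\begin{equation}
x_t(u)=\phi\Big(d_t+\sum_{f\in\mathcal{L}_t}f(u)\,\ba_{t,f}\Big),\qquad t=1,\dots,n,
\end{equation}
where the offsets $d_t$ and the coefficients $\ba_{t,f}$ are independent and uniform in $G$. We denote their collection by $\A$.
\end{definition}

For a binary-input symmetric channel, we take $r=1$ and let $\phi$ be the identity. The offsets can then be dropped by symmetry, which leaves a linear code with an $n\times k$ generating matrix.

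Let the message $U$ be uniform, and let $Y^t=(Y_1,\dots,Y_t)$ be the first $t$ outputs. The posterior at time $t$ is
\begin{equation}
\pi_t(u)\propto\prod_{i\le t}W\big(Y_i|x_i(u)\big).
\end{equation}
The decoder of \cite{Source} returns a sample from $\pi_n$.

\begin{definition}
A \emph{Gibbs update} at time $t$ picks one of the $k$ bits uniformly and resamples it from its conditional law under $\pi_t$ given the other bits. Let $P_t$ be its transition matrix. The \emph{online Gibbs sampler} with parameter $T$ starts from a uniform $V_0\in\mathbb{F}_2^k$. For $t=1,\dots,n$, it obtains $V_t$ from $V_{t-1}$ by $T$ Gibbs updates at time $t$. Its output is $V_n$.
\end{definition}

An update inspects only the rows that involve the chosen bit. We measure the error made at time $t$ by
\[
e_t=\E\,\big\|\pi_{t-1}P_t^T-\pi_t\big\|.
\]
Markov kernels do not increase total variation. Hence the law of $V_t$ given $(\A,Y^t)$ is within $e_1+\dots+e_t$ of $\pi_t$ on average.

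A \emph{cut} of an ordered set of bits divides it into an initial and a final part. A row \emph{crosses} the cut if it involves bits of both parts.

\begin{definition}\label{def:narrow}
A pattern is \emph{$(w,\delta)$-narrow} for $W$ and $\phi$ if every bit is involved in at most $w$ rows and the following holds. For each $t$, there are a deterministic set of bits $R_t$ and a deterministic ordering of the remaining bits such that
\begin{enumerate}
\item $H(U_{R_t}\mid\A,Y^t)\le\delta$, and $R_n$ is the set of all bits;
\item every cut of the ordering is crossed by at most $w$ of the first $t$ rows.
\end{enumerate}
\end{definition}

The sets and the orderings are used only in the analysis.

\section{Channel Coding}\label{sec:channel}
\subsection{Sampling from narrow ensembles}
The first theorem shows that logarithmic width is enough for the sampler to follow the posterior.

\begin{theorem}\label{th:track}
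Let $W$ be soft and let $a>0$. There is an $a'>0$ such that for every $K$ there is a $K'$ with the following property. For all sufficiently large $n$, every $(K\log n,n^{-a'})$-narrow pattern with $n$ rows satisfies
\begin{equation}
\sum_{t=1}^n e_t\le n^{-a}\qquad\text{whenever }T\ge n^{K'}.
\end{equation}
The constants do not depend on $r$ or $\phi$.
\end{theorem}
\emph{Proof:} See Appendix \ref{app:track}.

It matters that $a'$ does not depend on $K$, because making the entropy in Definition \ref{def:narrow} smaller will increase the width.

\subsection{Capacity achieving narrow ensembles}
A channel use is wasted to the extent that its output can be predicted from the past. The next theorem gives narrow patterns in which almost all outputs are unpredictable.

\begin{theorem}\label{th:pattern}
Fix $\cX$ and positive numbers $I_0$, $\alpha$ and $a$. There are constants $K$ and $n_0$ such that the following holds for every $n\ge n_0$, every channel on $\cX$ and every $\phi$ with $I_\phi\ge I_0$. There are a $(K\log n,n^{-a})$-narrow pattern with $n$ rows and a set $\cE$ of at most $n^{1/2+\alpha}$ rows such that
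\begin{equation}\label{eq:unpred}
I(Y_t;\A,Y^{t-1})\le n^{-a}\qquad\text{for all }t\notin\cE.
\end{equation}
The number of message bits satisfies
\begin{equation}\label{eq:k}
(n-|\cE|)(I_\phi-n^{-a})\le k\le nI_\phi+1.
\end{equation}
\end{theorem}
\emph{Proof:} See Appendices \ref{app:slots} and \ref{app:pattern}.

The idea is as follows. A bounded group of rows is given slightly more new bits than it can carry. A few extra rows settle the surplus, and their spare capacity is filled with further new bits in the same way. Bits that are created later are determined earlier, so the undetermined bits are always arranged in a hierarchy of logarithmic depth.

The difficulty is that a bounded group leaves a small but constant amount of capacity unused. We collect it with \emph{pads}, which are short message vectors shared by up to polynomially many rows. A Gibbs update would almost never change a bit that is involved in so many rows. We therefore replace each pad by a chain of local vectors whose consecutive differences have been transmitted in advance. The whole pad can then be changed by moving one disagreement along the chain.

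Combining the two theorems gives the main result.

\begin{theorem}\label{th:main}
Let $W$ be a soft channel, and let $\alpha,a>0$. There is a constant $K$ such that for all sufficiently large $n$ there is an ensemble of length $n$, with $r\le\lceil\log n\rceil$, which has the following properties.
\begin{enumerate}
\item The rate is at least $C-n^{-1/2+\alpha}$.
\item Every message bit affects at most $K\log n$ channel inputs.
\item The online Gibbs sampler with $T=\lceil n^K\rceil$ has $\Prob(V_n\ne U)\le n^{-a}$. For every $t$, the law of $V_t$ given $(\A,Y^t)$ is within $n^{-a}$ of $\pi_t$ on average.
\end{enumerate}
If $W$ is binary-input and symmetric, the codes can be taken linear, with at most $K\log n$ ones in each column of the generating matrix.
\end{theorem}
\emph{Proof:} See Appendix \ref{app:main}.

\begin{note}
For $\alpha<1/2$, a gap $\varepsilon$ is reached with $n=O(\varepsilon^{-2/(1-2\alpha)})$, and the total number $nT$ of updates is polynomial in $1/\varepsilon$. On a DMC with positive dispersion, no code or decoder can replace the exponent $-1/2$ in the first statement by a smaller one \cite{Strassen,PPV}.
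\end{note}

As in \cite{Source}, a good code can be obtained without any search.

\begin{proposition}\label{prop:search}
With probability at least $1-n^{-a/2}$, a code drawn from the ensemble of Theorem \ref{th:main} has error probability at most $n^{-a/2}$ under the online Gibbs sampler. If $W$ is a fixed DMC with positive transition probabilities, the pattern can be computed in randomized polynomial time, with failure probability at most $n^{-a}$.
\end{proposition}
\emph{Proof:} See Appendix \ref{app:main}.

\section{Lossy Compression}\label{sec:source}
Consider a memoryless source with a law $Q_0$ of full support on a finite alphabet. Let $\rho(x,y)$ be a finite distortion measure with a finite reconstruction alphabet, and let $R(\Delta)$ be the rate-distortion function. We assume that
\begin{equation}\label{eq:range}
\E\min_x\rho(x,Y)<\Delta<\min_x\E\rho(x,Y).
\end{equation}
In this range, $R(\Delta)$ is positive and is attained by a joint law $P^*(x)W(y|x)$ with $W(y|x)=Q_0(y)e^{-\ell\rho(x,y)}/Z(y)$, for a finite $\ell$ and a positive function $Z$ \cite[Ch.~2]{Berger}. We let $\cX$ be the support of $P^*$. Then $W$ is a DMC with positive transition probabilities.

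By (\ref{eq:unpred}), the outputs outside $\cE$ are almost indistinguishable from source symbols. This suggests the following \emph{Gibbs encoder} for a source block of length $N=n-|\cE|$. It runs the online Gibbs sampler for $W$. At a time $t\notin\cE$, it uses the next source symbol as $Y_t$. At a time $t\in\cE$, it draws $Y_t$ itself from $W(\cdot|x_t(V_{t-1}))$. The description of the block is $V_n$, and the reconstruction is $(x_t(V_n))_{t\notin\cE}$. This is an efficient counterpart of the likelihood encoder \cite{SCP}.

\begin{theorem}\label{th:source}
Assume (\ref{eq:range}), and let $\alpha,a>0$. There is a constant $K$ such that for all sufficiently large $N$ there are an ensemble of length $n\le 2N$ and a set $\cE$ of $n-N$ rows with
\begin{equation}
k/N\le R(\Delta)+N^{-1/2+\alpha},
\end{equation}
for which the Gibbs encoder with $T=\lceil N^K\rceil$ has expected distortion at most $\Delta+N^{-a}$. The expectation is over the code, the source and the encoder. Every bit of the description affects at most $K\log N$ reconstruction symbols.
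\end{theorem}
\emph{Proof:} See Appendix \ref{app:source}.

\section{Conclusions}\label{sec:con}
We have constructed sparse ensembles on which the posterior sampling decoder of \cite{Source} can be carried out by changing one bit at a time. Theorem \ref{th:track} reduces the analysis of the sampler to a property of the pattern, and Theorem \ref{th:pattern} shows that this property costs almost no rate. Theorem \ref{th:main} then gives the gap $n^{-1/2+\alpha}$ in polynomial time on soft channels, and Theorem \ref{th:source} gives the same gap for finite memoryless sources.

Several questions remain. Our proofs say nothing about a Gibbs sampler that is given all $n$ outputs from the start, and we do not know whether it can reach a polynomially small gap on the BSC. They also do not apply to matrices with identically distributed entries, or to channels with zero transition probabilities. Finally, it would be interesting to bring the running time close to linear.

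\appendices
\section{The Proof of Theorem \ref{th:track}}\label{app:track}
Fix $t$, $\A$ and $Y^t$, and write $\pi=\pi_t$, $P=P_t$ and $\lambda_i=\lambda(Y_i)$. Among the first $t$ rows, consider those that cross a given cut, or those that involve a given bit. This defines at most $2k$ sets, each with at most $w=K\log n$ rows. Let $\Lambda$ be the largest sum of the $\lambda_i$ over one of these sets. Let $\xi$ be the probability that two independent samples of $\pi$ differ on $R_t$. Let $\mathbf{1}_j$ be the $j$th unit vector, and define
\[
\mathcal{D}(f)=\langle f,f-Pf\rangle_\pi=\frac12\sum_{v,j}\pi(v)P(v,v+\mathbf{1}_j)\big(f(v)-f(v+\mathbf{1}_j)\big)^2 .
\]
We claim that every $f\ge0$ satisfies
\begin{equation}\label{eq:poincare}
\mathrm{Var}_\pi(f)\le 2k^2e^{3\Lambda}\,\mathcal{D}(f)+\xi\max f^2 .
\end{equation}

The variance equals $\frac12\sum_{u,u'}\pi(u)\pi(u')(f(u)-f(u'))^2$. The pairs that differ on $R_t$ contribute at most the last term of (\ref{eq:poincare}). For the other pairs we use the paths of \cite{BKMP}. Number the bits outside $R_t$ according to their ordering. Let $(v_j,v_j')$ be obtained from $(u,u')$ by exchanging the first $j$ of these bits. A row that does not cross the $j$th cut takes the same two values on $v_j,v'_j$ as on $u,u'$, up to order. Therefore
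\[
\pi(u)\pi(u')\le e^{2\Lambda}\pi(v_j)\pi(v'_j).
\]
The sequence $v_j$ leads from $u$ to $u'$, so the Cauchy--Schwarz inequality gives
\[
(f(u)-f(u'))^2\le k\sum_j\big(f(v_j)-f(v_j+\mathbf{1}_j)\big)^2 .
\]
For each $j$, the map $(u,u')\mapsto(v_j,v'_j)$ is injective. Hence these pairs contribute at most
\[
\frac12ke^{2\Lambda}\sum_{v,j}\pi(v)\big(f(v)-f(v+\mathbf{1}_j)\big)^2 .
\]
Since $P(v,v+\mathbf{1}_j)\ge e^{-\Lambda}/(2k)$, this proves (\ref{eq:poincare}).

Now take $f=\pi_{t-1}/\pi_t$, so that $0\le f\le e^{\lambda_t}$. By reversibility, $\pi_{t-1}P^T$ has density $P^Tf$ with respect to $\pi$. The operator $P$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. On this interval $(1-x)x^{2T}\le1/(2T)$, and thus $\mathcal{D}(P^Tf)\le e^{2\lambda_t}/(2T)$. Applying (\ref{eq:poincare}) to $P^Tf$, we obtain
\begin{equation}\label{eq:step}
\|\pi_{t-1}P^T-\pi_t\|\le e^{\lambda_t}\big(k^2e^{3\Lambda}/T+\xi\big)^{1/2}.
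\end{equation}

It remains to average (\ref{eq:step}). Let $q$ be the posterior probability of the true value of $U_{R_t}$. Then $\E\xi=\E(1-q)\le\E\log(1/q)\le n^{-a'}$. Also $k=H(U)\le n\log|\cX|+1\le n^2$. Given the inputs, the $\lambda_i$ are independent, and $\E e^{s\lambda_i}$ is at most a constant $M_0\ge1$. With $K_2=(a+3)/s$ and $n$ large, Markov's inequality gives $\Prob(\lambda_t>K_2\ln n)\le n^{-a-2}$. Similarly,
\[
\Prob(\Lambda>K_3\ln n)\le 2n^2M_0^{K\log n}n^{-sK_3}\le n^{-a-2}
\]
for a suitable $K_3$ that depends on $K$. By concavity of the square root,
\[
e_t\le 2n^{-a-2}+n^{K_2}\big(n^{4+3K_3}/T+n^{-a'}\big)^{1/2}.
\]
Choose $a'=2(K_2+a+2)$ and $K'=a'+4+3K_3$. Then $e_t\le4n^{-a-2}$, and the theorem follows. $\blacksquare$

\section{Lemmas on Random Rows}\label{app:slots}
A \emph{slot} is a pair $(F,O)$, where $F$ is a random element of $G$ and $O$ is side information about it. Define
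\[
\psi(z,O,y)=\frac{\E\big(W(y|\phi(z+F))\mid O\big)}{Q(y)} .
\]
For all $O$ and $y$, the average of $\psi$ over $z\in G$ is one. Let $z$ be uniform and independent of the slot. Let $Y$ be the channel output for the input $\phi(z+F)$, and put $\iota=\log\psi(z,O,Y)$. The \emph{load} and the \emph{bias} of the slot are, respectively,
\[
c=\E\iota=I(Y;z,O),\qquad \eta=\E2^{\iota}-1=\E\int(\psi-1)^2\,dQ .
\]
The \emph{plain} slot, with $F=0$, has load $I_\phi$. Put $K_1=3(|\cX|+1)$.

\begin{lemma}\label{lem:mgf}
Every slot satisfies $0\le c\le2\eta$, and $\E2^{\theta(\iota-c)}\le2^{K_1\theta^2}$ for $|\theta|\le1/2$.
\end{lemma}
\emph{Proof:} Jensen's inequality gives $c\le\log(1+\eta)\le 2\eta$. Since $Q\ge P_\phi(x)W(\cdot|x)$ for every $x$, it also gives
\begin{equation}\label{eq:chi}
\E2^\iota\le\sum_xP_\phi(x)\int\Big(\frac{W(y|x)}{Q(y)}\Big)^2dQ\le|\cX| .
\end{equation}
Moreover, $\E2^{-\iota}\le1$. Thus $\zeta=\iota\ln2$ has $\E e^{|\zeta|}\le|\cX|+1$. Using $e^x\le1+x+\frac12x^2e^{|x|}$ and $\zeta^2e^{|\zeta|/2}\le3e^{|\zeta|}$, we get $\E e^{\theta\zeta}\le\exp(\theta\E\zeta+K_1\theta^2/2)$. This implies the claim. $\blacksquare$

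Let $X$ be a vector of bits with side information $O$, and let $\Prob(X|O)$ be the posterior probability of its true value. For a fixed $0<\theta\le1/2$, put
\[
p_c(X|O)=\E\,\Prob(X|O),\qquad\Gamma(X|O)=\E\,\Prob(X|O)^{-\theta}.
\]
The first quantity is the probability of correct detection studied in \cite{Source}. These quantities equal $\E\sum_x\Prob(x|O)^2$ and $\E\sum_x\Prob(x|O)^{1-\theta}$. Hence more side information can only increase $p_c$ and decrease $\Gamma$. Also, $\Gamma$ is multiplicative over independent pairs $(X,O)$, and
\begin{equation}\label{eq:entropy}
H(X|O)\le\theta^{-1}\log\Gamma(X|O)\le2\theta^{-1}\big(\Gamma(X|O)-1\big).
\end{equation}

\begin{lemma}\label{lem:jensen}
Let $(F_l,O_l)$, $1\le l\le M$, be independent copies of a slot, independent of $(X,O_0)$. Let $Y_l$ be the output for the input $\phi(d_l+F_l+\ba_l(X))$, where the $d_l\in G$ and the linear maps $\ba_l$ into $G$ are uniform and independent. Let $O$ consist of $O_0$ and all the $O_l,d_l,\ba_l,Y_l$. Then
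\begin{equation}\label{eq:gamma}
\Gamma(X|O)\le1+\Gamma(X|O_0)\big(\E2^{-\theta\iota}\big)^M .
\end{equation}
If $X$ is uniform on $\kappa$ bits and independent of $O_0$, then for every $0<\vartheta\le1/2$,
\begin{equation}\label{eq:pc}
p_c(X|O)\le2^{-\vartheta\kappa}\big(\E2^{2\vartheta\iota}\big)^{M/2}.
\end{equation}
\end{lemma}
\emph{Proof:} Put $z_l=d_l+\ba_l(X)$. These variables are uniform and independent of $X$, $O_0$, the slots and the maps. The likelihood of a value $x$, relative to $Q^M$, is
\[
\Psi(x)=\prod_l\psi\big(z_l+\ba_l(x+X),O_l,Y_l\big).
\]
The variable $J=\log\Psi(X)$ is a sum of $M$ independent copies of $\iota$, and it is independent of $(X,O_0)$. We have
\[
\frac1{\Prob(X|O)}=1+\frac{2^{-J}}{\Prob(X|O_0)}\sum_{x\ne X}\Prob(x|O_0)\Psi(x).
\]
Average over the maps while keeping $X$, $O_0$ and all the $z_l,O_l,Y_l$ fixed. For $x\ne X$, the values $\ba_l(x+X)$ are independent and uniform, so $\Psi(x)$ has mean one. The right side therefore has mean at most $1+2^{-J}/\Prob(X|O_0)$. Jensen's inequality and $(1+v)^\theta\le1+v^\theta$ give (\ref{eq:gamma}).

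In the uniform case, $\Prob(X|O)=2^{J-\kappa}/\bar\Psi$ with $\bar\Psi=2^{-\kappa}\sum_x\Psi(x)$. Here $\bar\Psi$ is the density of the outputs relative to $Q^M$, given the rest of $O$. Hence $\E\bar\Psi^{-1}\le1$, and so $\E\bar\Psi^{-2\vartheta}\le1$. Now (\ref{eq:pc}) follows from $\Prob(X|O)\le\Prob(X|O)^\vartheta$ and the Cauchy--Schwarz inequality. $\blacksquare$

The next lemma is a version of the leftover hash lemma \cite{ILL}.

\begin{lemma}\label{lem:hash}
Let $\ba$ be a uniform linear map into $G$, independent of $(X,F,O)$. The slot formed by $F+\ba(X)$ with side information $(O,\ba)$ has bias at most $|\cX|\,p_c(X|O)$.
\end{lemma}
\emph{Proof:} Let $\omega_y(z)=W(y|\phi(z))/Q(y)-1$, which has mean zero over $z$. Let $(X_1,F_1)$ and $(X_2,F_2)$ be conditionally independent copies of $(X,F)$ given $O$. The bias equals
\[
\E\int\omega_y\big(z+F_1+\ba(X_1)\big)\,\omega_y\big(z+F_2+\ba(X_2)\big)\,dQ(y).
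\]
Condition on the two copies. If $X_1\ne X_2$, the two arguments are independent and uniform, and the mean is zero. Otherwise the mean is at most $|\cX|$, by the Cauchy--Schwarz inequality and (\ref{eq:chi}). Finally, $\Prob(X_1=X_2)=p_c(X|O)$. $\blacksquare$

\section{The Proof of Theorem \ref{th:pattern}}\label{app:pattern}
We may assume that $\alpha\le1/2$ and that $a$ is an integer. For each large integer $L$, we first build a pattern whose length is of order $2^L$. Put
\[
a_1=3a+3,\qquad\tau=1/\lceil8a_1/\alpha\rceil,\qquad\gamma=\tfrac12+\tau .
\]
Let $B=2^b$ be a constant that is sufficiently large in terms of $|\cX|$, $I_0$ and $\tau$. Set
\[
\theta=B^{-1/2},\qquad\beta=\frac{5b\sqrt B}{\tau},\qquad\sigma=\Big\lceil\frac2{\theta I_0}\Big\rceil,\qquad S=\frac{18\sigma}{\tau},
\]
\[
\mu_j=4^{j+1}b\ \ (j\ge0),\qquad m_0=S\mu_0,\qquad m_*=\sigma(a_1+2)L .
\]
The quantity $\Gamma$ is always taken with this $\theta$. Since $K_1\theta\le I_0/2$, Lemma \ref{lem:mgf} shows that the plain slot has $\E2^{-\theta\iota}\le2^{-1/\sigma}$. Consider $m$ new rows whose terms are exactly the bits of $X$. By (\ref{eq:gamma}), their outputs change $\Gamma$ to a value
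\begin{equation}\label{eq:plain}
\Gamma'\le1+2^{-m/\sigma}\,\Gamma .
\end{equation}

\subsection{Terminology}
The pattern is produced by a deterministic procedure. It creates message bits, builds rows, \emph{emits} them by appending them to the pattern, and \emph{retires} bits. A row that has not yet been emitted is a \emph{form}, and terms may still be added to it. Bits and terms that have not been retired are \emph{active}.

The \emph{knowledge} at a given moment consists of $\A$, the outputs of the emitted rows, and the values of the retired bits. All loads, biases and values of $\Gamma$ and $p_c$ below are taken with respect to the current knowledge. The retired terms of a row can be absorbed into its offset, which remains uniform and independent. As far as the active bits are concerned, we may therefore regard retired terms as deleted.

A \emph{chain of type $\mu$} is a sequence of \emph{nodes} $p_0,p_1,\dots$, each a vector of $\nu=9\mu/\tau$ message bits. Its \emph{links} are the vectors $p_{j-1}+p_j$. The chain is \emph{ready} if, for each link, exactly $S\mu=2\sigma\nu$ rows have been emitted whose active terms are the $\nu$ coordinates of that link. Until a chain is used, we describe it by $p_0$ and its links, which are independent and uniform, and we treat the coordinates of its links as bits.

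A \emph{unit} is a set of active bits such that the active terms of each emitted row lie all inside it or all outside it. A \emph{batch of height $h$} is a list of $2^h$ disjoint units on which the emitted rows have identical patterns. These units, together with the parts of the knowledge that concern them, are independent and identically distributed. They are also independent of the other bits.

A batch may carry one form per unit, with terms in corresponding positions of the units. The values of these forms, without their offsets, then define independent copies of one slot. A batch may instead carry one \emph{core} per unit, that is, corresponding subsets of the units.

\subsection{The three procedures}
Below, $h$ is the height of the given batch, and the integer $i\ge0$ is called the \emph{depth}. Groups, segments and pairs always consist of consecutive units.

\medskip\noindent
$\Fill(\text{batch with forms},\,i)$:
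\begin{itemize}
\item[F1.] If $h<b$, emit the forms and return.
\item[F2.] Let $c$ be the load of the forms, and choose an integer $\kappa\in[cB+\beta,cB+2\beta]$. Divide the batch into groups of $B$ units. For each group, create $\kappa$ new bits and add them as terms to each of its $B$ forms. The group and its new bits make up a new unit, whose core is the set of new bits.
\item[F3.] For $l=1,\dots,B$, call $\Pad(\text{new units with their $l$th forms},\,\mu_0,\,i)$.
\item[F4.] Call $\Hash(\text{new units},\,m_0,\,i)$.
\end{itemize}

\medskip\noindent
$\Pad(\text{batch with forms},\,\mu,\,i)$:
\begin{itemize}
\item[P1.] If $h<\mu$, emit the forms and return.
\item[P2.] Divide the batch into groups of $2^\mu$ units. Divide each group into segments of
\[
g=\big\lceil8S\,2^{-i}\sqrt{\mu L}\,\big\rceil
\]
units, the last of which may be shorter. For each group, take an unused ready chain of type $\mu$ with one node per segment. Add the bits of each node as terms to all forms of its segment. The group and its chain make up a new unit, whose core is the chain.
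\item[P3.] For $l=1,\dots,2^\mu$, call $\Pad(\text{new units with their $l$th forms},\,4\mu,\,i)$.
\item[P4.] Call $\Hash(\text{new units},\,S\mu,\,i)$.
\end{itemize}

\medskip\noindent
$\Hash(\text{batch with cores},\,m,\,i)$:
\begin{itemize}
\item[H1.] Repeat the following $m$ times. On each unit, start a new form whose terms are the bits of the core, and call $\Fill(\text{the batch with these forms},\,i+1)$.
\item[H2.] If $h>0$, merge the units in pairs, merge their cores, and call $\Hash(\text{merged units},\,m_0,\,i)$. If $h=0$, emit $m_*$ \emph{closing rows} whose terms are the bits of the core, and retire the core.
\end{itemize}

\medskip
Every grouping lowers the height, so the recursion terminates. All groups are treated alike, so every argument is indeed a batch.

By induction, when a call of \Fill{} or \Pad{} returns, its forms have been emitted and all the bits that it created or took from chains have been retired. The other rows that it emitted involve only those bits. Hence \emph{the net effect of the call on its units is one channel observation of each of the given forms}. Every row other than a closing row is given to exactly one call of \Fill.

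\subsection{Counting, and the preparation of chains}
A \emph{root} is a call of \Fill{} with depth zero and height at most $L$.

\begin{lemma}\label{lem:count}
Consider a root of height $h$. The heights $h'$ of the calls of \Fill{} of depth $i$ that it generates satisfy
\begin{equation}\label{eq:count}
\sum2^{\gamma h'}\le4^{-i}2^{\gamma h},\qquad\sum2^{h'}\le4^{-i}2^h .
\end{equation}
At most $2^{h-1}$ rows on links are needed for all the chains that it uses to be ready.
\end{lemma}
\emph{Proof:} Give a call of \Fill{} of height $h'$ the weight $2^{\gamma h'}$. Consider a call of \Hash{} with height $h'$ and parameter $m\ge m_0$, together with its successors in H2. The calls of \Fill{} that they issue directly have total weight at most $m2^{\gamma h'}/(1-2^{-\gamma})\le4m2^{\gamma h'}$.

Now consider any call of \Fill, of height $h'$, and its calls of \Pad{} at the same depth. Put $D_j=b+\mu_0+\dots+\mu_{j-1}$, so that $D_j\le\mu_j/3$. If the parameter $\mu_j$ is reached, there are $2^{D_j}$ calls with this parameter, each of height $h'-D_j$. Each starts at most one \Hash, at height $h'-D_j-\mu_j$. We have $2^{D_j-\gamma(D_j+\mu_j)}\le2^{-\mu_j/3}$. Thus the calls of \Fill{} at the next depth have total weight at most
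\[
2^{\gamma h'}\Big(4m_0B^{-\gamma}+\sum_j4S\mu_j2^{-\mu_j/3}\Big).
\]
As $B$ grows, $S=O(\sqrt B)$, so the bracket is $O(bB^{-\tau})$. It is at most $1/4$ for large $B$. This proves the first inequality of (\ref{eq:count}), and the second follows because $h'\le h$.

The calls with parameter $\mu_j$ inside one \Fill{} of height $h'$ and depth $i$ handle $2^{h'}$ forms in total. They use at most $2^{h'}/g$ links, and they use none unless $\mu_j\le L$. The number of rows on links that this \Fill{} needs is therefore at most
\[
2^{h'}\sum_{\mu_j\le L}\frac{S\mu_j}{8S2^{-i}\sqrt{\mu_jL}}\le\frac{2^{h'+i}}4 .
\]
Summing over the calls and the depths with (\ref{eq:count}) gives $2^{h-1}$. $\blacksquare$

The heights of all calls, and the number, types and lengths of the chains, do not depend on the loads. We can thus plan the roots in advance, in generations.

Generation $0$ is a single root of height $L$, with empty units and empty forms. Given a generation, we define the next one as follows. For each type $\mu$, list the chains of that type that the generation uses, and list their links in order. Cut this list into intervals whose lengths are distinct powers of two. Each interval is a batch whose units are single links. On each such batch we make $S\mu$ roots in succession. Each root receives new forms whose terms are the coordinates of the links.

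By Lemma \ref{lem:count}, the total number of forms given to the roots is at least halved from one generation to the next. Hence there are at most $L+1$ generations, and each has $O(L^2)$ roots. We create all the chains at the start, and \emph{execute the generations in reverse order}, ending with generation $0$. Every chain is then ready when it is used, and all bits are retired at the end.

By (\ref{eq:count}), the number of calls of \Fill{} is
\begin{equation}\label{eq:calls}
N_L=O(L^32^{\gamma L}),
\end{equation}
and these calls receive at most $\frac83\,2^L$ forms. Each retirement is preceded by calls of \Fill{} of its own in H1, so there are at most $m_*N_L$ closing rows. For large $L$, the length $n_L$ of the pattern therefore lies in $[2^L,3\cdot2^L]$.

\subsection{Biases and entropies}
\begin{lemma}\label{lem:inv}
Whenever \Pad{} is called with parameter $\mu$, its forms have bias at most $2^{-\mu/\tau}$. Whenever \Hash{} is called with parameter $m$, its cores have $\Gamma\le2^{m/\sigma}$. Just before a core is retired, its conditional entropy is at most $4\sqrt B\,2^{-(a_1+2)L}$.
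\end{lemma}
\emph{Proof:} We check the steps in the order in which they are executed.

\emph{Steps F3 and F4.} Let $X$ be the core of a group. Before the $l$th call in F3, the net effect of the earlier calls is the situation of Lemma \ref{lem:jensen} with $M=l-1$. By (\ref{eq:pc}) with $\vartheta=\theta$ and by Lemma \ref{lem:mgf},
\[
p_c\le2^{-\theta(\kappa-cB)+2K_1}\le2^{2K_1-5b/\tau}.
\]
By Lemma \ref{lem:hash}, the $l$th form has bias at most $|\cX|2^{2K_1-5b/\tau}\le2^{-\mu_0/\tau}$. After all $B$ calls, (\ref{eq:gamma}) and Lemma \ref{lem:mgf} give
\[
\Gamma\le1+2^{\theta(\kappa-cB)+K_1}\le1+2^{10b/\tau+K_1}\le2^{m_0/\sigma}.
\]

\emph{Steps P3 and P4.} The given forms have bias $\eta\le2^{-\mu}$. Let $X$ be the node that was added to the $l$th form. Revealing all links of the chain can only increase $p_c$. Given the links, $X$ is uniform before any of the forms is observed, and every node is $X$ plus a known vector. The known vectors can be absorbed into the offsets. Hence (\ref{eq:pc}) with $\vartheta=1/2$ and $M=l-1$ gives
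\[
p_c\le2^{-\nu/2}(1+\eta)^{(l-1)/2}\le2\cdot2^{-9\mu/(2\tau)}.
\]
By Lemma \ref{lem:hash}, the $l$th form has bias at most $2^{-4\mu/\tau}$, as the call with parameter $4\mu$ requires.

For P4, we keep only the observations that made the chain ready, which can only increase $\Gamma$. By (\ref{eq:plain}), each link has $\Gamma\le1+2^{\theta\nu-2\nu}\le1+2^{-\mu}$. There are fewer than $2^\mu$ links, and $p_0$ has $\Gamma=2^{\theta\nu}$. The chain thus has $\Gamma\le e\,2^{\theta\nu}\le2^{2\nu}=2^{S\mu/\sigma}$.

\emph{Steps H1 and H2.} The net effect of H1 is to observe $m$ rows whose terms are the bits of the core. By (\ref{eq:plain}), this leaves $\Gamma\le2$. A merged core then has $\Gamma\le4\le2^{m_0/\sigma}$. If $h=0$, the closing rows leave $\Gamma\le1+2\cdot2^{-(a_1+2)L}$, and (\ref{eq:entropy}) gives the bound on the entropy. $\blacksquare$

For $t<n_L$, let $R_t$ be the set of bits retired before row $t$ was emitted. Let $R_{n_L}$ be the set of all bits. There are at most $3\cdot2^L$ retirements. By the chain rule and Lemma \ref{lem:inv}, for large $L$,
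\begin{equation}\label{eq:retired}
H(U_{R_t}\mid\A,Y^t)\le2^{-a_1L}.
\end{equation}

Let $\cE_L$ consist of the closing rows and of the rows given to calls of \Fill{} of height less than $2\tau a_1L$. By (\ref{eq:calls}) and the choice of $\tau$, for large $L$,
\begin{equation}\label{eq:exc}
|\cE_L|\le N_L\big(m_*+2^{2\tau a_1L}\big)\le2^{(1+\alpha)L/2}.
\end{equation}
Any other row $t$ is given to a \Fill{} of height $h\ge2\tau a_1L\ge b$. It is emitted in step P1 by a call whose parameter $\mu_j$ satisfies $h-D_j<\mu_j$. Hence $\mu_j>3h/4$, and the bias of the row is at most $2^{-3a_1L/2}$. Rows emitted earlier in the same step belong to other units and do not affect this bias. By Lemma \ref{lem:mgf},
\begin{equation}\label{eq:load}
I(Y_t;\A,Y^{t-1})\le I(Y_t;\A,Y^{t-1},U_{R_t})\le2\cdot2^{-3a_1L/2}\le2^{-a_1L}.
\end{equation}

\subsection{The width}
\begin{lemma}\label{lem:width}
Every bit is involved in $O(L)$ rows. At every moment, the bits that are not retired can be ordered so that every cut is crossed by $O(L)$ emitted rows.
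\end{lemma}
\emph{Proof:} A bit created in F2 is involved in at most $B+m_0(L+1)+m_*$ rows. A bit of a chain is involved in at most $g+3S\mu+m_0L+m_*$ rows, where $\mu\le L$. This proves the first statement.

For the second, we attach a list of actual message bits to every unit. A root unit that is the link $p_{j-1}+p_j$ has the list $p_j$, or the list $p_0,p_1$ if $j=1$. A unit formed in F2 lists its new bits and then its constituent units. A unit formed in P2 lists, for each segment in turn, the node and then the units of the segment. A merged unit concatenates its two lists.

Now concatenate the lists of the largest units formed by the unfinished calls. If the current root works on links, its first and last chains may have further nodes, which we put immediately before and after this sequence. All remaining bits go at the end, with each unused chain kept together and in order. In this ordering, the nodes of every chain appear in their natural order, and distinct unused chains do not overlap.

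We \emph{charge} rows to intervals of the ordering as follows.
\begin{enumerate}
\item Each group of an unfinished \Fill{} is charged with its $B$ forms.
\item Each segment of an unfinished \Pad, together with its node, is charged with its at most $g$ forms.
\item Each unit of an unfinished \Hash{} is charged with the $m$ forms started on it, and with any closing rows.
\item For each link of an active chain, the interval from the start of $p_{j-1}$ to the end of $p_j$ is charged with the $S\mu$ rows started on that link.
\end{enumerate}

We claim that an emitted row that crosses a cut is charged to an interval containing the cut. A row starts as an empty form, a form on a core, or a form on a link. It may then receive terms in F2 and P2, and these are retired in the reverse order. If none of the added terms is active, the active bits of the row lie in its interval of kind 3 or 4. Otherwise, consider the last step whose terms are still active. The call that made this step is unfinished, and the corresponding interval of kind 1 or 2 contains the new terms and the unit that carried the form. It therefore contains all active bits of the row, with one possible exception: the node $p_{j-1}$ of a row that started on a link. In that case it contains $p_j$, so a crossed cut outside it lies in the interval of kind 4. This proves the claim.

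A cut lies in at most one interval of kinds 1--3 for each unfinished call. It lies in at most two intervals of kind 4 for each unfinished \Pad, and in at most two more for the unused chains. Along the unfinished calls, each step F2 lowers the height by $b$, each step P2 lowers it by $\mu$, and each merge lowers it by one. The total decrease is at most $L$. The intervals of kinds 1, 3 and 4 that contain the cut are thus charged with $O(L)$ rows.

For each depth $i$ and each $j$, at most one call of \Pad{} with parameter $\mu_j$ is unfinished. At most $L$ unfinished calls have executed P2, which bounds the effect of rounding in $g$. The intervals of kind 2 therefore contribute at most
\[
L+\sum_{i\ge0}\ \sum_{\mu_j\le L}8S\,2^{-i}\sqrt{\mu_jL}\le(32S+1)L .
\]
This completes the proof. $\blacksquare$

\subsection{Completion of the proof}
By (\ref{eq:retired}) and Lemma \ref{lem:width}, the pattern of length $n_L$ is $(O(L),2^{-a_1L})$-narrow. To obtain exactly $n$ rows, we place several such patterns one after another, on disjoint sets of bits. While the number $n'$ of missing rows is at least $\sqrt n$, we append the pattern with $3\cdot2^L\le n'<6\cdot2^L$. This takes $O(\log n)$ steps, and $n^{1/3}\le2^L\le n$ in each of them. We finish with empty rows.

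Let $\cE$ consist of the empty rows and all the sets $\cE_L$. At a time inside one of the patterns, we add the bits of the earlier patterns to $R_t$ and put those of the later patterns at the end of the ordering. Since $2^{-a_1L}\le n^{-a-1}$, the result is $(K\log n,n^{-a})$-narrow for a constant $K$. The bound on $|\cE|$ follows from (\ref{eq:exc}), and (\ref{eq:unpred}) follows from (\ref{eq:load}). No constant depends on the channel or on $\phi$, except through $|\cX|$ and $I_0$.

Finally, the input at time $t$ has law $P_\phi$, so $I(Y_t;U,\A,Y^{t-1})=I_\phi$. By the chain rule,
\[
k=H(U\mid\A,Y^n)+\sum_{t=1}^n\big(I_\phi-I(Y_t;\A,Y^{t-1})\big).
\]
Each summand lies in $[0,I_\phi]$, and (\ref{eq:k}) follows. $\blacksquare$

\section{The Proofs of Theorem \ref{th:main} and Proposition \ref{prop:search}}\label{app:main}
For any fixed law $P^*$ on $\cX$ and any $r$, we can choose $\phi$ so that $P_\phi$ is supported within the support of $P^*$ and $|P_\phi(x)-P^*(x)|\le2^{-r}$ for all $x$. Each of the two laws is then at least $1-O(2^{-r})$ times the other. Mutual information is concave and nonnegative in the input law. Hence $I_\phi$ differs from the mutual information under $P^*$ by $O(2^{-r})$.

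\textbf{\emph{Proof of Theorem \ref{th:main}}}:
Let $P^*$ achieve the capacity, and take $r=\lceil\log n\rceil$, so that $I_\phi\ge C-O(1/n)$. For a binary-input symmetric channel, take $r=1$ instead, so that $I_\phi=C$.

Let $a'$ be given by Theorem \ref{th:track} for the exponent $a+1$. Apply Theorem \ref{th:pattern} with the parameters $C/2$, $\alpha/2$ and $\max(a',a+1)$. By (\ref{eq:k}), $k\ge nC-O(n^{1/2+\alpha/2})$, which proves the first statement. The second statement is part of narrowness.

By Theorem \ref{th:track}, a polynomial $T$ gives $\sum_te_t\le n^{-a-1}$. An exact sample from $\pi_n$ differs from $U$ with probability $\E(1-\pi_n(U))\le H(U|\A,Y^n)\le n^{-a-1}$. These two bounds prove the third statement. $\blacksquare$

\textbf{\emph{Proof of Proposition \ref{prop:search}}}:
The first statement follows from Markov's inequality.

For the second, the construction has polynomially many steps, and only F2 needs information about the channel. An estimate $\hat c$ within $\beta/(4B)$ of the load is enough, because we can take $\kappa=\lceil\hat cB+5\beta/4\rceil$. This accuracy is a constant.

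The load is the mean, over the knowledge, of the divergence from $Q$ of the conditional law of the output of the form. All output probabilities are bounded below, so this divergence is a bounded Lipschitz function of that law. We can simulate the knowledge by drawing the code, the message and the noise for the rows built so far. We then run Gibbs updates on the active bits, with the retired bits fixed at their true values.

By Lemma \ref{lem:width}, inequality (\ref{eq:poincare}) holds for this chain with $\xi=0$ and $\Lambda=O(\log n)$. Its spectral gap is thus at least $n^{-O(1)}$. Every state has probability at least $2^{-n^{O(1)}}$, so the chain mixes in polynomial time. By Hoeffding's inequality, $O(\log n)$ runs estimate the conditional law, and $O(\log n)$ simulations of the knowledge estimate the load, with any prescribed inverse polynomial failure probability. A union bound over the calls of \Fill{} completes the proof. $\blacksquare$

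\section{The Proof of Theorem \ref{th:source}}\label{app:source}
We may assume that $\alpha\le1/2$. Put $n=N+\lceil N^{1/2+\alpha/2}\rceil$ and $r=\lceil(a+2)\log n\rceil$. Choose $\phi$ for $P^*$ as in Appendix \ref{app:main}. Then $\|P_\phi-P^*\|$, $\|Q-Q_0\|$ and $|I_\phi-R(\Delta)|$ are all $O(n^{-a-2})$.

Let $a'$ be given by Theorem \ref{th:track} for the exponent $a+1$. Apply Theorem \ref{th:pattern} with the parameters $R(\Delta)/2$, $\alpha/4$ and $\max(a',2a+4)$. For large $N$ we have $|\cE|\le n-N$, and we enlarge $\cE$ until equality holds. The bound on the rate follows from (\ref{eq:k}), and the sparsity is part of narrowness. Choose a polynomial $T$ for which $\sum_te_t\le n^{-a-1}$.

Let $\mathcal{P}_t$ be the law of $(\A,Y^t,U)$ in transmission over $W$. Let $\mathcal{Q}_t$ be the law of $(\A,Y^t,V_t)$ in the Gibbs encoder. Clearly $\mathcal{P}_0=\mathcal{Q}_0$. We apply step $t$ of the encoder to $\mathcal{P}_{t-1}$ and compare the result with $\mathcal{P}_t$.

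If $t\in\cE$, drawing $Y_t$ produces exactly $\mathcal{P}_t$, and the Gibbs updates preserve this law.

If $t\notin\cE$, the encoder uses an independent symbol with law $Q_0$. Suppose instead that $Y_t$ were drawn from its conditional law given $(\A,Y^{t-1})$ under $\mathcal{P}_t$, conditionally independently of the state. By Pinsker's inequality and (\ref{eq:unpred}), this changes the joint law by at most
\[
\|Q_0-Q\|+I(Y_t;\A,Y^{t-1})^{1/2}=O(n^{-a-2}).
\]
After this change, $(\A,Y^t)$ has the same law as under $\mathcal{P}_t$, and the state has conditional law $\pi_{t-1}$. The Gibbs updates then bring the joint law within $e_t$ of $\mathcal{P}_t$.

Summing over $t$ gives $\|\mathcal{Q}_n-\mathcal{P}_n\|=O(n^{-a-1})$. Under $\mathcal{P}_n$, each pair $(x_t(U),Y_t)$ has law $P_\phi(x)W(y|x)$, so its expected distortion is at most $\Delta+O(n^{-a-2})$. The distortion measure is bounded. The expected distortion of the encoder is therefore at most $\Delta+O(n^{-a-1})\le\Delta+N^{-a}$ for large $N$. $\blacksquare$

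\end{document}
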